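# Realizable Synthetic Design: Exact Covariate Balancing at Constant Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for synthetic control designs usually assume that the units can be split into groups whose weighted covariates agree exactly. We prove that such a split exists whenever no unit has large leverage, and we construct it in polynomial time. Let $h$ be the largest leverage score and $m$ the number of arms. If $mh$ is below an absolute constant, every arm can reproduce the population mean exactly, with every weight within a factor $1\pm O(\sqrt{mh})$ of uniform. The condition involves neither the number of units nor the number of covariates, and it is sharp up to the constant. The design is randomized and exactly unbiased for arbitrary potential outcomes. As $mh\to0$, it can be tuned to attain the variance of an oracle regression adjustment.

## 1 Introduction

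Experiments on markets or regions often estimate a treatment effect by comparing weighted averages of treated and untreated units. A synthetic design chooses the assignment and the weights together, from pre-treatment data [1, 2]. The weights should be nonnegative to avoid extrapolation, nearly equal to keep the noise small, and exactly balancing to remove common factors. This leads to the question: *when can all three requirements be met, and can such a design be found efficiently?*

Existing theory assumes the first half of the answer. Abadie and Zhao [2, Assumption 3] suppose that both groups reproduce the population covariates exactly. Lu, Li, Ying and Blanchet [3, Assumption 2] suppose that there is a unique balancing design whose weights are bounded above and below, and prove that a power method finds it. In their analysis, uniqueness means that the loadings of $N$ units have rank $N-1$.

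This paper treats the complementary regime, where the number of covariates is at most a small multiple of $N$. We prove the perfect-fit assumption of [2] satisfiable, and the existence part of the assumption of [3] true, under one checkable condition on leverage. The construction also covers many arms, and its statistical guarantee needs no outcome model.

**Paper organization.** Section 2 formulates the problem and states a rounding theorem. Section 3 gives the algorithm and the main result, Theorem 3. Section 4 gives sharpness examples and consequences. The main proofs are in the Appendix.

### 1.1 Related Work

**Covariate Balancing.** The cube method [4] and the Gram–Schmidt walk [5] are unbiased, but balance only approximately. Regression adjustment [6] balances exactly, but is biased and can use negative weights. Sample splitting removes the bias [7], and we borrow that idea. It does not by itself control the signs of the weights.

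**Tverberg Partitions.** Exact balance among $m$ arms means that $m$ convex hulls intersect. Such partitions can now be computed in expected polynomial time [8]. That theorem neither prescribes the common point nor controls the weights. Neumayer, Schäfer and Ullrich [9] construct a single exact positive quadrature rule with weights bounded above. We need a partition of the whole population into such rules, with two-sided bounds.

**Discrepancy Theory.** Our rounding theorem has a matrix part and a vector part, and neither is claimed as new separately. The existence of the matrix signing is the Kadison–Singer theorem [10, 11]. The vector part is a case of the Komlós problem.

The two potentials in Appendix C adapt ideas recalled from 2026 preprints: a Lehner-type variational potential for algorithmic Kadison–Singer (Ezeunala and Jiang; Kathuria), and a top-eigenvalue potential for Komlós (Guo, Fang and Lu). These attributions are from memory, and no proof here relies on those preprints. We arrange the potentials to run together along one martingale, using the sub-isotropic steps of [12].

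### 1.2 Main Contributions

- We show that exact designs with nearly equal weights exist whenever $mh\le c$, and can be sampled in polynomial time. They can fail to exist when $mh>1$.
- The design is exactly unbiased. Its finite-sample variance depends on the outcomes only through their regression residuals, with the optimal leading constant.
- The key step is a three-stage split that turns approximate discrepancy bounds into exact balance while preserving unbiasedness and positivity.

## 2 Mathematical Formulations

**Problem setup.** Unit $i\in[N]$ has covariates $x_i\in\mathbb R^d$, forming a matrix $X$ of rank $d$. The columns may be pre-treatment outcomes or their leading principal components. Put
$$\bar x=\frac1N\sum_i x_i,\qquad h=\max_i x_i^\top(X^\top X)^{-1}x_i .$$
Always $h\ge d/N$, and $h=O(d/N)$ for evenly spread covariates.

The potential outcomes $Y(1),\dots,Y(m)\in\mathbb R^N$ are arbitrary and fixed. The residual variance of $f\in\mathbb R^N$ is
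$$\sigma^2(f)=\min_\beta \tfrac1N\|f-X\beta\|^2 .$$

Constants in $O(\cdot)$ are absolute, and matrix norms are operator norms. *Polynomial time* means polynomially many real arithmetic operations, random draws, eigendecompositions and convex programs of polynomial size. We do not analyze bit complexity.

### 2.1 Synthetic Design

A design is a partition $S_1,\dots,S_m$ of $[N]$, with nonnegative weights $w^a$ supported on $S_a$. It is *exact* if
$$\sum_i w_i^a x_i=\bar x\qquad\text{for every arm }a.\tag{1}$$
If $X$ contains an intercept, (1) makes each $w^a$ sum to one. The average effect of arm $a$ relative to arm $b$ is estimated by $\langle w^a,Y(a)\rangle-\langle w^b,Y(b)\rangle$.

Suppose we assign units first and repair the imbalance by reweighting. Each arm must then have a well-conditioned Gram matrix, and the repair must be small in every coordinate. The next theorem controls both kinds of quantity.

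**Theorem 1 (Simultaneous rounding).** *Let $0<\delta\le1$ and $K=C_0\delta^{-5/4}$, with $C_0\ge1$ a suitable absolute constant. Let $z_1,\dots,z_N\in\mathbb R^d$ satisfy $\sum z_iz_i^\top\preceq I$ and $\|z_i\|^2\le h$. Let $A$ be a matrix with $N$ columns, all of whose rows and columns have squared norm at most $h$.*

*For any $p\in[0,1]^N$, one can sample $\chi\in\{0,1\}^N$ in polynomial time so that*
$$\mathbb E\chi=p,\qquad \operatorname{Cov}\chi\preceq(1+\delta)\operatorname{diag}\big(p_i(1-p_i)\big),$$
*and, in every realization,*
$$\Big\|\sum_i(\chi_i-p_i)z_iz_i^\top\Big\|\le K\sqrt h,\qquad \|A(\chi-p)\|_\infty\le K\sqrt h .$$

Theorem 1 does not give (1) directly. It needs $A$ in advance, whereas the matrix describing the repair depends on the assignment. Section 3 removes this circularity.

## 3 Algorithm description

### 3.1 Cross-Fitted Splitting

Take a set $S$ with weights $w_i\in[1/2,2]$. Change coordinates from $x_i$ to $z_i$ so that $\sum_Sw_iz_iz_i^\top=I$, and write $G_Q=\sum_{i\in Q}w_iz_iz_i^\top$. Fix $p\in[1/3,2/3]$, and put $p_+=p$ and $p_-=1-p$.

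> **Algorithm 1: Exact split.** Each rounding uses Theorem 1 with the vectors $\sqrt{w_i}z_i$.
>
> 1. Round $S$ from probabilities $1/2$, with $A=0$. This gives two folds $U,V$.
> 2. Round $V$ from probabilities $p$, with $A_{ji}=w_iz_j^\top G_U^{-1}z_i$ for $j\in U$, $i\in V$. Let $V_+$ and $V_-$ be the units with $\chi_i=1$ and $\chi_i=0$. Put $b=\sum_Vw_i(\chi_i-p)z_i$.
> 3. Round $U$ from probabilities $p_i=p-z_i^\top G_U^{-1}b$, with $A_{ji}=w_iz_j^\top G_{V_\pm}^{-1}z_i$ for $j\in V_\pm$, $i\in U$. Put $b'=\sum_Uw_i(\chi_i-p_i)z_i$.
>
> Return $S_+=\{\chi=1\}$ and $S_-=\{\chi=0\}$. Units in $U$ keep their weights. A unit $j\in V_\pm$ receives
> $$w_j^\pm=w_j\big(1\mp z_j^\top G_{V_\pm}^{-1}b'\big).$$

Thus $U$ repairs $V$ through its assignment probabilities, and $V$ then repairs $U$ through its weights. Each repair matrix is known before the rounding it has to control. Write $\|f\|_w^2=\sum_iw_if_i^2$.

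**Theorem 2 (Exact split).** *Suppose $w_i\|z_i\|^2\le h$ on $S$, and $\epsilon=K\sqrt h$ is below a suitable absolute constant. Then Algorithm 1 is well defined, and:*

*(a) $\sum_i w_i^\pm z_i=p_\pm\sum_i w_iz_i$;*

*(b) $w_i^\pm/w_i=1+O(\epsilon)$ on $S_\pm$, and $\sum_i w_i^\pm z_iz_i^\top=p_\pm I+O(\epsilon)$;*

*(c) $\mathbb Ew^\pm=p_\pm w$;*

*(d) for all $f^+,f^-\in\mathbb R^S$, the variance of $\langle w^+,f^+\rangle+\langle w^-,f^-\rangle$ is at most*
$$(1+\delta)p_+p_-\|w\|_\infty\|f^+-f^-\|_w^2+O(\epsilon)\big(\|f^+\|_w^2+\|f^-\|_w^2\big).$$

To obtain $m$ arms, start with all weights equal to one. Split a group destined for $k\ge2$ arms with $p=\lceil k/2\rceil/k$, and recurse. Multiply the final weights by $m/N$.

### 3.2 Global Guarantee

**Theorem 3 (Main theorem).** *There is an absolute constant $C$ with the following property. Let $m\ge2$ and $0<\delta\le1$, and suppose*
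$$\varepsilon:=C\delta^{-5/4}\sqrt{mh}\le\tfrac12 .$$
*Then the recursive algorithm runs in polynomial time, and every realization satisfies:*

1. ***Exact balance.*** *Equation (1) holds.*
2. ***Nearly equal weights.*** *$|Nw_i^a/m-1|\le\varepsilon$ for all $i\in S_a$.*
3. ***Second moments.*** *$\sum_iw_i^ax_ix_i^\top$ lies between $(1-\varepsilon)X^\top X/N$ and $(1+\varepsilon)X^\top X/N$.*

*Over the randomization, the design satisfies:*

4. ***Unbiasedness.*** *$\mathbb Ew_i^a=1/N$ for all $i,a$.*
5. ***Variance.*** *For all $f^1,\dots,f^m\in\mathbb R^N$, with $\bar f=\frac1m\sum_a f^a$,*
$$\operatorname{Var}\sum_a\langle w^a,f^a\rangle\le\frac mN\sum_a\Big[\sigma^2(f^a-\bar f)+(\delta+\varepsilon)\,\sigma^2(f^a)\Big].\tag{2}$$

Taking $\delta=1$ gives the condition $mh\le c$. Taking $\delta=(mh)^{2/9}$ gives $\delta+\varepsilon=O((mh)^{2/9})$ as $mh\to0$. The leading term of (2) is the variance under independent assignment for an oracle who knows the population regression coefficients.

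For pre-treatment outcomes $Y\in\mathbb R^{N\times T}$, the program of [1, 3] without a cardinality constraint minimizes
$$J=W^\top(YY^\top/T+\sigma_0 I)W,\qquad W=w^1-w^2,$$
over probability vectors with disjoint supports, where $\sigma_0>0$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $YY^\top/T$.

**Corollary 1.** *In Theorem 3, suppose that $X$ contains an intercept.*

*(a) If $m=2$ and the span of $X$ contains the top $r$ eigenvectors of $YY^\top$, then*
$$J\le(1+\varepsilon^2)\,\frac{\sigma_0+\lambda_{r+1}}{\sigma_0+\lambda_N}\,\min J .$$

*(b) Suppose $Y_i(a)=x_i^\top\beta_a+e_i$, with independent $e_i\sim\mathcal N(0,s^2)$. Every pairwise effect is estimated with mean squared error at most $(1+\delta+\varepsilon)2ms^2/N$. For any assignment rule based on $X$ and any estimators, the error averaged over pairs has supremum over $\beta$ at least $2ms^2/N$.*

**Remark.** In a factor model, $YY^\top/T$ tends to a low-rank matrix plus a multiple of $I$. The eigenvalue ratio in (a) then tends to one at every noise level. The fitting objective of [2, equation (4)] is zero at our design, so without a cardinality constraint the design is a global minimizer.

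## 4 Analytical Study

We report no numerical experiments. The following examples show the scope of Theorem 3.

### 4.1 Sharpness

Let $X$ consist of the indicators of $N/k$ disjoint groups of size $k$, so that $h=1/k$. Equation (1) forces every arm to meet every group, even with signed weights. Hence no exact design exists if $mh>1$.

Under independent uniform assignment, the first arm meets every group with probability
$$\big(1-(1-1/m)^k\big)^{N/k}\le\exp\big(-(N/k)\,4^{-k/m}\big).$$
For fixed $m$ and $h$, this is exponentially small in $N$. Independent assignment followed by reweighting therefore fails in the regime of Theorem 3, even after polynomially many rerandomizations.

### 4.2 Consequences

**Few treated units.** Include an intercept, treat one arm, and average the other $m-1$ arms as controls. With $n_1=N/m$, at most $n_1/(1-\varepsilon)$ units are treated. Taking $f^1=Y(1)$ and $f^a=-Y(0)/(m-1)$ for $a>1$ in (2), where $Y(0)$ is the control outcome, gives variance at most
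$$(1+\delta+\varepsilon)\Big[\frac{\sigma^2(Y(1))}{n_1}+\frac{\sigma^2(Y(0))}{N-n_1}\Big].$$
When $h=O(d/N)$, this allows $n_1$ of order $d$.

**Tverberg partitions at the centroid.** A point set with leverage at most $h$, intercept included, splits into $\lfloor c/h\rfloor$ parts whose convex hulls all contain its centroid. When $h=O(d/N)$, this is the order of Tverberg's bound, attained at a prescribed point.

## 5 Conclusion

Exact synthetic designs with nearly equal weights exist under a constant leverage bound. They can be sampled in polynomial time, without bias and with asymptotically oracle variance. The constants and the running-time exponent are large, so a practical implementation remains open, as does the best threshold $c$.

# Appendix

## A Organization of the Appendix

Appendix B derives Theorems 2 and 3 and Corollary 1 from Theorem 1. Appendix C proves Theorem 1.

## B Reduction to Simultaneous Rounding

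### B.1 Proof of Theorem 2

**Well-definedness and (b).** Step 1 gives $G_U,G_V=I/2+O(\epsilon)$. If $\|G_Q^{-1}\|=O(1)$, then for each $j$,
$$\sum_i(z_j^\top G_Q^{-1}z_i)^2\le2\|G_Q^{-1}z_j\|^2=O(h).$$
So the matrix in Step 2 has rows and columns of squared norm $O(h)$. Theorem 1 gives $p_i=p+O(\epsilon)\in[0,1]$ on $U$, and $G_{V_\pm}=p_\pm I/2+O(\epsilon)$.

The same bound now applies in Step 3. It gives $|z_j^\top G_{V_\pm}^{-1}b'|=O(\epsilon)$ for $j\in V_\pm$, and $G_{S_\pm}=p_\pm I+O(\epsilon)$. This proves (b).

**(a).** We have $\sum_Uw_i(p_i-p)z_i=-b$, and hence $\sum_Sw_i(\chi_i-p)z_i=b'$. The reweighting subtracts $b'$ from the total of $S_+$ and adds $b'$ to the total of $S_-$.

**(c).** Given Steps 1 and 2, we have $\mathbb Eb'=0$ and $\mathbb E\chi_i=p_i$ on $U$. Given Step 1, we have $\mathbb Eb=0$ and $\mathbb E\chi_i=p$ on $V$. So the reweighting has mean zero, and $\mathbb E\chi_i=p$ everywhere.

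**(d).** By (a), replacing $f^\pm$ by their weighted least-squares residuals leaves the variance unchanged. It does not increase the norms in (d). So assume $\sum_i w_if_i^\pm z_i=0$. Put
$$g=f^+-f^-,\qquad F^2=\|f^+\|_w^2+\|f^-\|_w^2,\qquad \beta_Q(f)=G_Q^{-1}\sum_{i\in Q}w_if_iz_i,$$
and let $\beta=\beta_U(g)$ and $\beta'=\beta_{V_+}(f^+)-\beta_{V_-}(f^-)$.

The centered statistic is $\sum_Sw_i(\chi_i-p)g_i-\langle b',\beta'\rangle$. Since $\sum_Uw_i(p_i-p)g_i=-\langle b,\beta\rangle$, it equals
$$\sum_Vw_i(\chi_i-p)(g_i-z_i^\top\beta)+\sum_Uw_i(\chi_i-p_i)(g_i-z_i^\top\beta').$$
These two sums are martingale differences. By Theorem 1, the variance is at most
$$(1+\delta)\big(p_+p_-+O(\epsilon)\big)\|w\|_\infty\,\mathbb E\big(\|g\|_w+\|\beta\|+\|\beta'\|\big)^2 .$$

For $Q\in\{U,V_+,V_-\}$, the indicator vector of $Q$ has constant mean. Its covariance is at most $I$, by the law of total covariance. Thus, for $f\in\{g,f^+,f^-\}$,
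$$\mathbb E\Big\|\sum_Qw_if_iz_i\Big\|^2\le\sum_iw_i^2f_i^2\|z_i\|^2\le h\|f\|_w^2 .$$
So $\mathbb E\|\beta\|^2+\mathbb E\|\beta'\|^2=O(h)F^2$, and (d) follows. ∎

### B.2 Proof of Theorem 3

Normalize $X^\top X=I$, and consider the weights before the final scaling.

Suppose a node with $k$ leaves has weights in $[1/2,2]$ on its support, and weighted Gram matrix within a factor two of $(k/m)I$. Its weighted leverage is then at most $4mh/k$. By Theorem 2, its split causes relative errors $O(\epsilon_k)$, where $\epsilon_k=K\sqrt{mh/k}$.

Along a path from the root, $k$ shrinks by a factor of at least $3/2$ at each step. Hence $\sum\epsilon_k=O(K\sqrt{mh})$. For large $C$, induction justifies the supposition at every node and proves claims 2 and 3. Parts (a) and (c) of Theorem 2 give claims 1 and 4. They also show that a node with $k$ leaves has mean weight vector $(k/m)\mathbf 1$.

For claim 5, use (1) to replace each $f^a$ by its residual, so that $\|f^a\|^2=N\sigma^2(f^a)$. Let $f^\nu$ be the average of the $f^a$ below node $\nu$. As nodes are split, the sum of $\langle w^\nu,f^\nu\rangle$ over the current nodes is a martingale.

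Let $\nu$ have $k$ leaves and children $\nu_\pm$. By Theorem 2(d) and convexity of the squared norm, its split contributes variance at most
$$(1+\delta)\big(1+O(K\sqrt{mh})\big)\frac km\,p_+p_-\|f^{\nu_+}-f^{\nu_-}\|^2+\frac{O(\epsilon_k)}m\sum_{a\text{ below }\nu}\|f^a\|^2 .$$
The analysis-of-variance identity on the tree is
$$\sum_\nu k\,p_+p_-\|f^{\nu_+}-f^{\nu_-}\|^2=\sum_a\|f^a-\bar f\|^2,$$
and the right side is at most $\sum_a\|f^a\|^2$. Sum over nodes and multiply by $(m/N)^2$ to obtain (2). ∎

### B.3 Proof of Corollary 1

(a) Every feasible $W$ has $\|W\|_1=2$, so $\min J\ge4(\sigma_0+\lambda_N)/N$. Our $W$ is orthogonal to the top $r$ eigenvectors. The numbers $N|W_i|/2$ have mean one and differ from one by at most $\varepsilon$. Hence $\|W\|^2\le4(1+\varepsilon^2)/N$, which gives the bound.

(b) The upper bound follows from (2) and $\mathbb E\sigma^2(e)\le s^2$. For the lower bound, reveal the slopes and give the $m$ intercepts independent $\mathcal N(0,t)$ priors. Arm $a$ has posterior variance $(|S_a|/s^2+1/t)^{-1}$. By convexity, the Bayes risk averaged over pairs is at least $2\big(N/(ms^2)+1/t\big)^{-1}$. Let $t\to\infty$. ∎

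## C Rounding Theory

### C.1 Preliminaries

Replace $z_i$ by $h^{-1/4}z_i$ and $A$ by $h^{-1/2}A$, and put $Z_i=z_iz_i^\top$. Now $\sum\|z_i\|^2Z_i\preceq I$, so $\|Z_i\|\le1$. Rows and columns of $A$ have norm at most one.

Set $\alpha=\delta/20$. We construct a martingale $y\in[-1,1]^N$ from $y^0=2p-\mathbf 1$ to a vertex, with both discrepancies $O(\alpha^{-5/4})$.

Call $i$ *alive* if $|y_i|<1$, and let $n$ be the number of alive coordinates. Only these move. "Polynomially bounded" refers to a fixed polynomial in $N,d,1/\alpha$, and $\Lambda$ denotes a sufficiently large one.

Each potential below tracks some of the alive coordinates. A subspace of $\mathbb R^n$ is *safe* for a potential $\Phi$ if, with the tracked sets held fixed,
$$\Phi(y+tv)\le\Phi(y)+\Lambda|t|^3$$
for all its unit vectors $v$ and all $|t|\le1/\Lambda$ with $y+tv\in[-1,1]^N$.

**Lemma 1.** *Let $Q$ be a positive semidefinite quadratic form on $\mathbb R^n$ with $Q(e_i)\le B\omega_i$, where $B>0$ and $\omega_i\ge0$. For any $u>0$, we have $Q(v)\le(B/u)\sum\omega_iv_i^2$ on a subspace of codimension less than $un$.*

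*Proof.* Coordinates with $\omega_i=0$ do not enter $Q$. After rescaling the others, the trace is at most $Bn$. So fewer than $un$ eigenvalues exceed $B/u$. ∎

**Lemma 2** (after [12]). *If $V\subseteq\mathbb R^n$ has dimension at least $n/(1+\delta)$, there is $\Sigma\succeq0$ of trace one, with range in $V$, such that $\Sigma\preceq(1+\delta)\operatorname{diag}\Sigma$.*

*Proof.* Otherwise the minimax theorem gives $M\succeq0$ with $v^\top Mv>(1+\delta)\sum M_{ii}v_i^2$ for all nonzero $v\in V$. This contradicts Lemma 1 with $B=1$ and $u=1/(1+\delta)$. ∎

### C.2 The Matrix Potential

Let $\kappa=21/\alpha$ and $\psi(t)=\kappa(9-t^2)$. Keep a tracked set $J$ of alive coordinates. Every $i\notin J$ carries a fixed upper bound $b_i$ on its present and future values. It is $y_i$ if $i$ is no longer alive when it leaves $J$, and $1$ otherwise. Initially, track the alive coordinates with $\|z_i\|^2\ge1/N$, and assign the other $b_i$ by the same rule.

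For $G\succ0$, put $g_i=z_i^\top Gz_i$ and define
$$L(G,y)=G^{-1}+\sum_{i\in J}\big(y_i+\psi(y_i)g_i\big)Z_i+\sum_{i\notin J}b_iZ_i-\sum_iy_i^0Z_i,$$
$$\Phi(y)=\min_{G\succ0}\ \frac1d\Big[\log\operatorname{tr}e^{\,dL(G,y)}+\operatorname{tr}G\Big].$$
This is a convex program, and
$$\sum_i(y_i-y_i^0)Z_i\preceq\Phi(y)I.\tag{3}$$
The choice $G=I/(3\sqrt\kappa)$ gives $\Phi(y^0)\le6\sqrt\kappa+4$.

The objective is at least $\|G^{-1}\|-2N+\operatorname{tr}G/d$. So the minimum is attained, and $\|G\|$ and $\|G^{-1}\|$ are polynomially bounded there while $\Phi\le6\sqrt\kappa+5$.

*Cleaning.* Remove $i$ from $J$ if it is no longer alive, or if $\psi(y_i)g_i\ge2$ at the minimizer. In both cases $b_i\le y_i+\psi(y_i)g_i$, so $\Phi$ does not increase. Recompute and repeat. Cleaning does not move $y$, so it cannot disturb the other potentials.

Write $\psi_i=\psi(y_i)\ge8\kappa$ and $\psi_i'=\psi'(y_i)$. After cleaning, $g_i\le1/(4\kappa)$ on $J$, and therefore
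$$|\psi_i'|g_i\le\tfrac12,\qquad \psi_ig_i^2\le\frac1{2\kappa}\qquad(i\in J).\tag{4}$$

**Lemma 3.** *After cleaning, if $\Phi\le6\sqrt\kappa+5$, there is a safe subspace for $\Phi$ of codimension at most $\alpha n+1$.*

*Proof.* Untracked coordinates do not enter $\Phi$, so we work on $J$. At the minimizer, put
$$P=e^{dL}/\operatorname{tr}e^{dL},\qquad \pi_i=z_i^\top Pz_i,\qquad G_{ik}=z_i^\top Gz_k .$$
Stationarity in $G$ gives $P=G\big(\sum_J\psi_i\pi_iZ_i+I/d\big)G$. Hence
$$\pi_k=\sum_{i\in J}\psi_i\pi_iG_{ik}^2+\|Gz_k\|^2/d .\tag{5}$$
Define $\|v\|_*^2=\sum_J\pi_ig_iv_i^2$. By (5) and $\|z_i\|^2\ge1/N$, the numbers $\pi_ig_i$ and their reciprocals are polynomially bounded.

For $\xi\in\mathbb R^J$, set
$$\Delta=\sum_i\xi_iZ_i,\qquad \eta_i=\sum_kG_{ik}^2\xi_k,\qquad v_i=\frac{\xi_i-\psi_i\eta_i}{1+\psi_i'g_i}.$$
Along $G_t=G+tG\Delta G$, the number $g_i$ becomes $g_i+t\eta_i$, and
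$$G_t^{-1}=G^{-1}-t\Delta+t^2\Delta G\Delta-\cdots.$$
The choice of $v$ cancels the linear term of $L(G_t,y+tv)$. Its quadratic coefficient is
$$L_2=\Delta G\Delta+\sum_J\big(\psi_i'v_i\eta_i-\kappa g_iv_i^2\big)Z_i .$$

Consider the positive semidefinite forms
$$Q_1(\xi)=\operatorname{tr}(P\Delta G\Delta),\qquad Q_2(\xi)=\sum_J\psi_i\pi_i\eta_i^2/g_i .$$
We have $Q_1(e_k)=\pi_kg_k$. By $G_{ik}^2\le g_ig_k$ and (5), also $Q_2(e_k)\le\pi_kg_k$. Lemma 1 gives a subspace of codimension at most $\alpha n+1$ on which
$$Q_1+Q_2\le(2/\alpha)\|\xi\|_*^2,\qquad \operatorname{tr}(G\Delta G)=0 .$$

On this subspace, (4) gives $\|(\psi_i\eta_i)_i\|_*^2\le Q_2/(2\kappa)\le\|\xi\|_*^2/4$, and then $\|v\|_*\ge\|\xi\|_*/3$. So $\xi\mapsto v$ is injective there, with polynomially bounded inverse.

Next,
$$|\psi_i'v_i\eta_i|\le2\kappa|v_i\eta_i|\le\frac\kappa8g_iv_i^2+\frac{\psi_i\eta_i^2}{g_i}.$$
It follows that
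$$\operatorname{tr}(PL_2)\le Q_1+Q_2-\frac{7\kappa}8\|v\|_*^2\le\Big(\frac{18}\alpha-\frac{7\kappa}8\Big)\|v\|_*^2\le0 .$$

By the Golden–Thompson inequality, adding a symmetric $E$ with $\|E\|\le1/d$ to $L$ raises $d^{-1}\log\operatorname{tr}e^{dL}$ by at most $\operatorname{tr}(PE)+d\|E\|^2$. Here $E$ is $t^2L_2$ plus a remainder of norm at most a polynomial times $|t|^3$. Also $\operatorname{tr}G_t=\operatorname{tr}G$. Using $G_t$ as a candidate for $\Phi(y+tv)$ shows that the image of our subspace is safe. ∎

### C.3 The Vector Potential

Let $a_j$ range over the rows of $A$ and $-A$. Set
$$\gamma=\frac\alpha{42},\qquad \lambda_0=\alpha\gamma^4,\qquad R=2+(8/\lambda_0)^{1/4},\qquad \rho=\frac{\lambda_0}{4N}.$$
Row $j$ tracks a set $J_j$, initially all alive coordinates, with mass $\mu_j=\sum_{J_j}a_{ji}^2$. Let $D_j$ accumulate $a_{ji}$ times the increments of $y_i$ made while $i\in J_j$.

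*Cleaning.* Repeatedly remove $i$ from $J_j$ if it is no longer alive, or if $a_{ji}^2>\alpha\mu_j$. Retire a row when its mass is zero.

An entry removed for being large satisfies
$$|a_{ji}|\le\frac{a_{ji}^2}{\sqrt{\alpha\mu_j}}\le\frac2{\sqrt\alpha}\Big(\sqrt{\mu_j}-\sqrt{\mu_j-a_{ji}^2}\Big).$$
These bounds telescope, and each coordinate later changes by at most $2$. Hence
$$\langle a_j,y-y^0\rangle\le D_j+4/\sqrt\alpha .\tag{6}$$

For unretired rows, let $q_j\in\mathbb R^n$ have entries $a_{ji}^2$ on $J_j$ and zero elsewhere. Define
$$s_j=R-D_j-\frac1{\sqrt{\mu_j}}\sum_{i\in J_j}a_{ji}^2(2-y_i^2),$$
$$H_0=\sum_js_j^{-4}q_jq_j^\top,\qquad H=H_0+\rho\mathbf 1\mathbf 1^\top,\qquad \Psi=\lambda_{\max}(H).$$

Initially $s_j\ge R-2$. The matrix $(a_{ji}^2)$ has row sums at most $1$ and column sums at most $2$, so its squared norm is at most $2$. Hence $\Psi\le\lambda_0/2$ initially.

The last term of $s_j$ is $(e+\mu_j)/\sqrt{\mu_j}$, where $e=\sum_{J_j}a_{ji}^2(1-y_i^2)\le\mu_j$. This expression increases in $e$, and it increases in $\mu_j$ for $\mu_j\ge e$. So cleaning does not decrease $s_j$. It therefore does not increase any entry of the nonnegative matrix $H$, and does not increase $\Psi$.

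**Lemma 4.** *After cleaning, if all $s_j>0$ and $\Psi\le\lambda_0$, there is a safe subspace for $\Psi$ of codimension at most $4\alpha n+1$. Steps of length at most $1/\Lambda$ keep all $s_j$ positive.*

*Proof.* Write $\lambda=\Psi$. Testing $H_0$ on $\mathbf 1$, and using $a_{ji}^2\le\alpha\mu_j$, gives
$$\sum_j\mu_j^2/s_j^4\le\lambda n,\qquad \operatorname{tr}H_0\le\alpha\lambda n .\tag{7}$$

Along a unit direction $v$, the slack is $s_j-t\ell_j+t^2k_j$, where
$$\ell_j=\sum_{J_j}a_{ji}\Big(1-\frac{2a_{ji}y_i}{\sqrt{\mu_j}}\Big)v_i,\qquad k_j=\frac1{\sqrt{\mu_j}}\sum_{J_j}a_{ji}^2v_i^2 .$$
The coefficient of $v_i$ in $\ell_j$ has size at most $2|a_{ji}|$. Thus $|\ell_j|,k_j\le2\sqrt{\mu_j}$. By (7), $\ell_j/s_j$ and $k_j/s_j$ are polynomially bounded, which proves the claim about positivity.

It also shows that $H$ becomes $H+tH_1+t^2H_2$, up to a polynomial times $|t|^3$, with
$$H_1=\sum_j\frac{4\ell_j}{s_j}\,\frac{q_jq_j^\top}{s_j^4},\qquad H_2=\sum_j\Big(\frac{10\ell_j^2}{s_j^2}-\frac{4k_j}{s_j}\Big)\frac{q_jq_j^\top}{s_j^4}.$$

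Let $r>0$ be the unit Perron vector of $H$. For $f\perp r$, using $H_{ik}\ge\rho$ and $r_ir_k\le1$,
$$f^\top(\lambda I-H)f=\frac12\sum_{i,k}H_{ik}r_ir_k\Big(\frac{f_i}{r_i}-\frac{f_k}{r_k}\Big)^2\ge\rho\|f\|^2 .$$
So the spectral gap is at least $\rho$. Up to a polynomial times $|t|^3$, the top eigenvalue therefore changes by
$$t\,r^\top H_1r+t^2\Big[r^\top H_2r+(H_1r)^\top(\lambda I-H)^\dagger H_1r\Big].\tag{8}$$
Put $\nu_j=s_j^{-4}\langle q_j,r\rangle^2$. We impose three sets of linear conditions on $v$.

*First,* require $H_1r$ to be orthogonal to all eigenvectors of $H$ with eigenvalue above $\lambda/2$. By (7) and rank-one interlacing, this takes at most $2\alpha n+1$ conditions. The linear term of (8) then vanishes. Since $\|H_0\|\le\lambda$,
$$\|H_1r\|^2\le16\lambda\sum_j\nu_j\ell_j^2/s_j^2 .$$
The last term in the bracket of (8) is at most $(2/\lambda)\|H_1r\|^2$. So the bracket is at most
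$$42\sum_j\nu_j\ell_j^2/s_j^2-4\sum_j\nu_jk_j/s_j .\tag{9}$$

*Second,* require $\ell_j=0$ whenever $\sqrt{\mu_j}>\gamma s_j$. By (7), there are at most $\lambda_0n/\gamma^4=\alpha n$ such rows.

*Third,* let $Q(v)$ be the sum of $\nu_j\ell_j^2/s_j^2$ over the other rows. Write
$$\sum_j\frac{\nu_jk_j}{s_j}=\sum_i\omega_iv_i^2,\qquad \omega_i=\sum_{j:\,i\in J_j}\frac{\nu_ja_{ji}^2}{s_j\sqrt{\mu_j}} .$$
Then $Q(e_i)\le4\gamma\omega_i$. By Lemma 1, at most $\alpha n$ further conditions ensure $Q(v)\le(4\gamma/\alpha)\sum\omega_iv_i^2$. Since $\gamma=\alpha/42$, expression (9) is nonpositive. ∎

### C.4 Proof of Theorem 1

Maintain three potentials: $\Phi$ for $y$, a second copy of $\Phi$ for $-y$, and $\Psi$. Clean them before each step.

While $n\ge1/\alpha$, let $V$ be the intersection of the three safe subspaces with $y^\perp$. Its codimension is at most $6\alpha n+4\le\delta n/2$, so $\dim V\ge n/(1+\delta)$. Find the matrix $\Sigma$ of Lemma 2 by semidefinite programming. Write $\Sigma=\sum_kc_kv_kv_k^\top$ with $c_k>0$ and unit vectors $v_k\in V$.

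Put $\theta=\lambda_0/(2\Lambda N)$. Let $t_k^\pm$ be the largest $t\in(0,\theta]$ with $y\pm tv_k\in[-1,1]^N$. Choose $k$ with probability proportional to $c_k/(t_k^+t_k^-)$. Move by $t_k^+v_k$ or $-t_k^-v_k$, with the probabilities that make the mean zero. The conditional covariance of the step is then a multiple of $\Sigma$.

**Termination.** Since $v_k\perp y$, a step of length $t$ raises $\|y\|^2$ by $t^2$. Each step has length $\theta$ or fixes a coordinate. So there are at most $N/\theta^2+N$ steps, and $\sum|t|^3\le\theta N$.

**Discrepancy.** Each potential rises by at most $\Lambda\theta N=\lambda_0/2$ in total. The hypotheses of Lemmas 3 and 4 therefore hold throughout, in every realization. In particular $D_j<R$ for all rows, including retired ones. By (3) and (6), the two discrepancies are at most $6\sqrt\kappa+5$ and $R+4/\sqrt\alpha$.

When $n<1/\alpha$, round the remaining coordinates independently and without bias. This adds at most $2/\alpha$ to each discrepancy, so both are $O(\alpha^{-5/4})$.

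**Moments.** The process is a martingale, and each conditional covariance is at most $1+\delta$ times its own diagonal. Summing over steps gives $\mathbb Ey=y^0$ and
$$\operatorname{Cov}y\preceq(1+\delta)\operatorname{diag}(\operatorname{Cov}y)=(1+\delta)\operatorname{diag}\big(1-(y_i^0)^2\big).$$
Set $\chi=(\mathbf 1+y)/2$ and undo the scaling. ∎
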